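\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\title{Minimax Optimality of Directional Metropolis-Hastings on Ridges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Directional Metropolis-Hastings (DMH) orients a normal proposal by the gradient of the log target. We determine how much this, or any other use of the gradient at the current state, can speed up a reversible sampler on a thin ridge. Consider targets on $\R^d$ that lie within distance $\eps\le 1/d$ of an unknown surface of codimension $k$ and curvature at most $\beta\le1$, and put $\tau=d+\beta/\eps$. The minimax relaxation time over all gradient-based proposals has order $\tau$ for $k=1$, order $\sqrt{\tau}/\eps$ for $k=2$ and order $\eps^{-2}$ for $k\ge3$. A mixture of two DMH kernels attains it, with constants that do not depend on $d$. Random walk and Langevin proposals need order $\sqrt d/\eps$ for $k=1$ and $\eps^{-2}$ for $k\ge2$, however they are tuned. We also find the minimax rate in fixed dimension for proposals that use any given number of derivatives, and show that $k$ gradient directions give relaxation time $O(\tau)$ in every codimension.
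\end{abstract}

\section{Introduction}
\label{sec:intro}

The Metropolis-Hastings algorithm samples from a positive density $f$ on $\R^d$ by proposing a move from $x$ to $x'$ with density $q(x,x')$ and accepting it with probability
\[
\min\Big\{1,\frac{f(x')q(x',x)}{f(x)q(x,x')}\Big\}.
\]
Its speed depends on how well $q$ fits the local shape of $f$, and the cheapest information about that shape is the gradient. In this paper we find the best possible use of the gradient, up to a constant factor, on a standard kind of difficult target.

Random walk Metropolis-Hastings (RWMH) ignores the gradient. The Metropolis-adjusted Langevin algorithm (MALA) of \citet{rt96} uses it to shift the mean of the proposal. \citet{mj17} also use it in the covariance. With $g(x)=\nabla\log f(x)/\|\nabla\log f(x)\|$, their \emph{directional Metropolis-Hastings} (DMH) algorithm proposes from
\begin{equation}\label{eq:dmh}
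\mathrm{N}_d\big(x+h\nabla\log f(x),\;tI_d+(s-1)g(x)g(x)^T\big).
\end{equation}
They motivate it with the banana-shaped density of \citet{hst99}, and they report better mixing than RWMH in simulations. Their theory concerns geometric ergodicity. It leaves open whether the rank-one term changes the order of the mixing time, and whether some other use of the gradient would do better.

A banana is a product density bent by a shear. We study targets of the same form,
\begin{equation}\label{eq:target}
f_0(z,y)\propto\exp\Big\{-V(z)-\frac{\|y-\psi(z)\|^2}{2\eps^2}\Big\},
\qquad z\in\R^n,\quad y\in\R^k,\quad d=n+k,
\end{equation}
placed in $\R^d$ by an unknown rigid motion. The mass lies on a ridge of thickness $\eps$ and codimension $k$. The ridge may be curved, so $f_0$ need not be log-concave. If $\beta$ bounds the curvature, our results on the relaxation time, which is the inverse of the spectral gap, are as follows.

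\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
\hline
 & $k=1$ & $k=2$ & $k\ge3$\\
\hline
DMH, upper bound & $d+\beta/\eps$ & $\eps^{-1}\sqrt{d+\beta/\eps}$ & $\eps^{-2}$\\
Any gradient-based proposal, lower bound & $d+\beta/\eps$ & $\eps^{-1}\sqrt{d+\beta/\eps}$ & $\eps^{-2}$\\
RWMH and MALA, lower bound & $\eps^{-1}\sqrt d$ & $\eps^{-2}$ & $\eps^{-2}$\\
\hline
\end{tabular}
\end{center}

On a flat ridge, one gradient therefore removes exactly one thin direction. It does so through the covariance, and the Langevin drift does not achieve this. In codimension one the costs of dimension and thickness add for DMH, while they multiply for RWMH and MALA. From codimension three onwards, no proposal built from the current gradient improves on the order of the random walk. The lower bound in the second row allows proposals of any shape, with no regularity or symmetry.

The closest earlier work is by \citet{brtp18}. They derive scaling limits for RWMH on flat ridges in fixed dimension. They find that rare large moves are best in codimension one, that codimension two is critical, and that small moves are best beyond it. Our rates show the same transition, one codimension later. \citet{agt23} discuss how standard samplers degrade as $\eps\to0$, and avoid this with constrained Hamiltonian dynamics that use the equations of the ridge. Covariances containing $gg^T$ also appear in \citet{ak15} and in the Hop kernel of \citet{ls23}, who prove a limit theorem for product targets. Both enlarge the variance along $g$, whereas we reduce it. \citet{liv21} studies geometric ergodicity for general position-dependent covariances. Lower bounds for particular gradient algorithms are given by \citet{lst21}, and \citet{vlz23} optimize within the locally balanced class on product targets. We know of no published spectral gap bound for DMH on ridges, and of no lower bound there that covers all gradient-based proposals.

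Section~\ref{sec:construction} defines the targets and the kernels, and Section~\ref{sec:opt} states the main results. Section~\ref{sec:examples} applies them to a Bayesian model. Section~\ref{sec:extension} treats higher derivatives and several gradient directions. The proofs are in the appendices.

\section{Construction of the Targets and the Kernel}
\label{sec:construction}

Fix $n,k\ge1$ and $K\ge1$. Throughout,
\[
0<\eps\le 1/d,\qquad 0\le\beta\le1,\qquad \tau=d+\beta/\eps,
\]
so that $\eps\le\tau^{-1/2}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $k$ and $K$. We make two assumptions on \eqref{eq:target}.

\begin{itemize}
\item[(A1)] The function $\nu=e^{-V}$ is a probability density, $\nabla V$ is $1$-Lipschitz, and $\|\nabla V\|\le K\sqrt d$. Every Borel partition $S_1,S_2,S_3$ of $\R^n$ satisfies Cheeger's isoperimetric inequality
\[
\nu(S_3)\ge K^{-1}\operatorname{dist}(S_1,S_2)\min\{\nu(S_1),\nu(S_2)\}.
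\]
\item[(A2)] The map $\psi:\R^n\to\R^k$ is $C^2$ and $K$-Lipschitz. At every point, the absolute eigenvalues of the Hessian of each component of $\psi$ sum to at most $\beta$.
\end{itemize}

For instance, a product of standard logistic densities satisfies (A1) with $K$ independent of $n$ \citep{bh97}. We fix any $\nu$ satisfying (A1). The class $\cF$ consists of the densities $f_0\circ T^{-1}$, where $\psi$ satisfies (A2) and $T$ is an isometry of $\R^d$.

When $T$ is the identity, we write $U=-\log f_0$ and $w=(y-\psi(z))/\eps$. Under $f_0$, the coordinates $z\sim\nu$ and $w\sim\mathrm N_k(0,I_k)$ are independent, and
\begin{equation}\label{eq:grad}
\nabla U(x)=\big(\nabla V(z)-D\psi(z)^Tw/\eps,\;\;w/\eps\big).
\end{equation}

For $0<\lambda\le\sigma\le1$, let $P_{\sigma,\lambda}$ be the Metropolis-Hastings kernel with proposal
\[
\mathrm N_d\big(x,\;\sigma^2I_d+(\lambda^2-\sigma^2)g(x)g(x)^T\big).
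\]
This is \eqref{eq:dmh} with $h=0$, $t=\sigma^2$ and $s=1+\lambda^2-\sigma^2$. The standard deviation is $\lambda$ along the gradient and $\sigma$ across it, so $P_{\lambda,\lambda}$ is RWMH. On the null set where the gradient vanishes we put $g=0$.

The kernel is useful because most moves along the ridge are almost orthogonal to the gradient at both of their ends. Let $\cA=\{w\in\R^k:1\le\|w\|\le2\}$.

\begin{lemma}\label{lem:good}
Let $\eps/2\le\sigma\le\tau^{-1/2}$ and $\xi\sim\mathrm N_n(0,I_n)$. There is a symmetric set $\cG_\sigma\subset\R^n\times\R^n$ such that $\Pr\{(z,z+\sigma\xi)\in\cG_\sigma\}\ge7/8$ for every $z$, and on which
\[
|V(z')-V(z)|\le C,\qquad\|\psi(z')-\psi(z)\|\le C\sigma .
\]
If $x$ and $x'$ have coordinates $(z,w)$ and $(z',w')$ with $(z,z')\in\cG_\sigma$ and $w,w'\in\cA$, then
\[
|\ip{g(x)}{x'-x}|+|\ip{g(x')}{x'-x}|\le C\eps .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app:good}.
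\end{proof}

\section{Optimality Properties of DMH}
\label{sec:opt}

For a kernel $P$ that is reversible with respect to $f$, put
\[
\cE_P(F)=\frac12\iint\{F(x')-F(x)\}^2f(x)\,dx\,P(x,dx'),\qquad
\Gap(P)=\inf_F\frac{\cE_P(F)}{\Var_fF},
\]
where the infimum is over nonconstant $F\in L^2(f)$. The \emph{relaxation time} is $\cT(P)=1/\Gap(P)$. The supremum of the integrated autocorrelation time over all such $F$ equals $2\cT(P)-1$. Thus $\cT(P)$ is the order of the number of iterations per effective sample for the worst functional.

\begin{theorem}\label{thm:upper}
Let $f\in\cF$, $\eps/2\le\lambda\le\eps$ and $\lambda\le\sigma\le\tau^{-1/2}$. Then
\[
\Gap\big(\tfrac12P_{\lambda,\lambda}+\tfrac12P_{\sigma,\lambda}\big)\ge c\,\sigma^2(\eps/\sigma)^{k-1}.
\]
In particular, take $\sigma=\tau^{-1/2}$ if $k\le2$ and $\sigma=\eps$ if $k\ge3$. The relaxation time is then at most
\[
C\,\tau^{1-j/2}\eps^{-j},\qquad j=\min\{k-1,2\}.
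\]
\end{theorem}

\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

The small random walk steps move the chain across the ridge. They also take it off the crest, where the gradient does not reveal the normal direction. The directional steps move it along the ridge.

The parameters of the target need not be known. At each iteration, choose $(\sigma,\lambda)=(2^{-a},2^{-b})$ among the integers $0\le a\le b$, with probability proportional to $(1+a)^{-2}(1+b)^{-2}$. Since $\cE_P$ is linear in $P$, this single algorithm satisfies the bound of Theorem~\ref{thm:upper} up to a factor $C\log^4(1/\eps)$.

We now compare DMH with every competitor that has the same information. A \emph{sampler of order $r$} is specified by a Markov kernel $Q$ that draws a proposal given
\[
x,\quad\log f(x),\quad\nabla\log f(x),\quad\dots,\quad\nabla^r\log f(x).
\]
Write $Q_f(x,\cdot)$ for the resulting proposal distribution. On the target $f$, the sampler may use any $f$-reversible kernel $P_f$ with
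\[
P_f(x,S)\le Q_f(x,S)\qquad\text{whenever }x\notin S.
\]
This includes the Metropolis-Hastings rule, every other reversible acceptance rule, and mixtures such as the one above. The kernel $Q$ may depend on $\nu$, $n$, $k$, $\eps$ and $\beta$, but not on $\psi$ or $T$.

\begin{theorem}\label{thm:lower}
Let $n\ge6$ and $j=\min\{k-1,2\}$. Every sampler of order one satisfies
\[
\sup_{f\in\cF}\cT(P_f)\ge c\,\tau^{1-j/2}\eps^{-j}.
\]
Hence the mixture in Theorem~\ref{thm:upper} is minimax optimal, up to a factor that does not depend on $d$, $\eps$ or $\beta$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

There are three obstructions. A proposal cannot distinguish between directions orthogonal to the gradient, and $k-1$ of them leave the ridge. It does not see the curvature, so it must guess how far the ridge bends. Finally, the large normal part of the gradient hides the tangential part, which a Langevin drift would need in order to improve the dependence on $d$.

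Without the rank-one term, the gains in codimensions one and two are lost. This holds for individual targets, and not only in the worst case.

\begin{theorem}\label{thm:mala}
Let $f\in\cF$, and let $P$ be the Metropolis-Hastings kernel with proposal $\mathrm N_d(x+h\nabla\log f(x),tI_d)$, for any $h\ge0$ and $t>0$. If $h>0$, assume that $\psi$ is $\frac12$-Lipschitz. Then $\cT(P)\ge c\sqrt d/\eps$ when $k=1$, and $\cT(P)\ge c/\eps^2$ when $k\ge2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:mala}.
\end{proof}

\section{Examples}
\label{sec:examples}

Ridges arise when the data identify only a few functions of the parameter. Let $Y_1,\dots,Y_N$ be independent $\mathrm N_k(y-\psi_0(z),I_k)$ observations. Give the intercept $y$ a flat prior and the coordinates of $z$ independent standard logistic priors. The posterior is \eqref{eq:target} with $\psi=\psi_0+\bar Y$ and $\eps=N^{-1/2}$, so our results apply when $N\ge d^2$.

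We consider two choices of $\psi_0$. The first is linear with norm at most $1/2$, which gives a collinear regression with $\beta=0$. The second is $\psi_0(z)=\big(\frac12(1+z_1^2)^{1/2},0,\dots,0\big)$, which gives a banana with $\beta=1/2$. Table~\ref{tab:ex} lists the bounds from Theorems~\ref{thm:upper} and~\ref{thm:mala}.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
Model & $k$ & DMH, at most & RWMH and MALA, at least\\
\hline
Linear & 1 & $d$ & $\sqrt{dN}$\\
Banana & 1 & $\sqrt N$ & $\sqrt{dN}$\\
Linear & 2 & $\sqrt{dN}$ & $N$\\
Banana & 2 & $N^{3/4}$ & $N$\\
\hline
\end{tabular}
\caption{Relaxation times up to constants, for $N\ge d^2$.}
\label{tab:ex}
\end{table}

With $k=1$, DMH removes the dependence on the sample size in the linear model, and the dependence on the dimension in the banana. Both posteriors could be straightened by hand. DMH reaches these rates without being told $\psi_0$ or the coordinates in which it is written.

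\section{An extension to more derivatives and more directions}
\label{sec:extension}

Theorem~\ref{thm:lower} shows that further progress requires more information about the target. We consider two sources of it.

\subsection{Higher derivatives}

Manifold Langevin methods \citep{gc11} with a Hessian-based metric use second and third derivatives at the current state. The next result gives the best rate for any fixed number of derivatives. Take $\beta=1$. Suppose that $V$ is $C^{r+1}$, with all partial derivatives of orders $2,\dots,r+1$ bounded by $K$. Let $\cF_r\subset\cF$ be the targets for which the same holds for $\psi$.

\begin{theorem}\label{thm:jets}
Put $m=r+1$ if $k=1$ and $r\ge1$, and put $m=r$ if $k\ge2$ and $r\ge2$. There are $c,C,\eps_0>0$, depending only on $d$, $r$ and $K$, such that for $\eps\le\eps_0$,
\[
c\,\eps^{-2/m}\le\inf\,\sup_{f\in\cF_r}\cT(P_f)\le C\,\eps^{-2/m},
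\]
where the infimum is over all samplers of order $r$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:jets}.
\end{proof}

So no fixed number of derivatives gives a relaxation time that stays bounded as $\eps\to0$. The theorem holds for every $n\ge1$. Its case $r=k=1$ shows that DMH is also optimal for bananas in the plane.

\subsection{Several directions}

For $k\ge2$, the best use of the Hessian gives the rate $1/\eps$. A version of DMH reaches this rate with gradients alone. At each iteration draw $\xi_1,\dots,\xi_k$ independently from $\mathrm N_d(0,I_d)$. Let $\Pi(x)$ be the orthogonal projection onto the span of the vectors $\nabla\log f(x+\eps\xi_i)$. Holding the $\xi_i$ fixed, make one Metropolis-Hastings step with proposal
\[
\mathrm N_d\big(x,\;\tau^{-1}I_d+(\eps^2-\tau^{-1})\Pi(x)\big).
\]
Call the resulting reversible kernel $P^{(k)}$. A step takes $2k$ gradient evaluations and $O(dk^2)$ further operations.

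\begin{theorem}\label{thm:multi}
For every $k\ge1$ and $f\in\cF$, the relaxation time of $\frac12P_{\eps,\eps}+\frac12P^{(k)}$ is at most $C(d+\beta/\eps)$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:multi}.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

On thin ridges, the covariance proposed by Mallik and Jones makes the best possible use of the current gradient, up to a constant. It improves on RWMH and MALA by an unbounded factor in codimensions one and two. In higher codimension no sampler of order one can do so.

The lower bounds concern reversible chains whose proposals use information at the current state only. They do not cover persistent momentum, proposals that integrate a trajectory, or adaptation that learns the ridge from the past. The assumptions of bounded slope and bounded $\nabla V$ control the tails, and they exclude the exactly parabolic banna of \citet{hst99}. We have not determined the minimax rate when the total curvature $\beta$ grows with the dimension.

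\appendix

\section{Proof of Lemma~\ref{lem:good}}
\label{app:good}

We need a bound on the Taylor remainder of $\psi$ that does not depend on $n$. Fix $z$ and a component $\psi_a$, and put
\[
\chi(\xi)=\psi_a(z+\sigma\xi)-\psi_a(z)-\sigma\ip{\nabla\psi_a(z)}{\xi},\qquad v=\nabla\chi,\qquad b=\beta\sigma^2\le\eps .
\]
Then $v(0)=0$. By (A2), both $|\Delta\chi|$ and the Hilbert--Schmidt norm of $Dv$ are at most $b$.

Let $H_s$ denote convolution with $\mathrm N_n(0,sI_n)$. We have $H_1\chi-\chi=\frac12\int_0^1H_s\Delta\chi\,ds$ and $\|\nabla H_s\Delta\chi\|\le b/\sqrt s$. Taking the gradient at $0$ gives $\|Ev(\xi)\|\le b$. The Gaussian Poincar\'e inequality then gives
\begin{equation}\label{eq:v}
E\|v(\xi)\|^2\le2b^2 .
\end{equation}
By Gaussian integration by parts,
\[
E\big(\ip{\xi}{v}-\Delta\chi\big)^2=E\|v\|^2+E\operatorname{tr}\{(Dv)^2\}\le3b^2,
\]
so $E|\ip{\xi}{v(\xi)}|\le3b$. The same bound with $s\sigma$ in place of $\sigma$ reads $E|\ip{s\xi}{v(s\xi)}|\le3bs^2$. Since $\chi(\xi)=\int_0^1\ip{\xi}{v(s\xi)}\,ds$, we also get $E|\chi(\xi)|\le3b/2$.

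Write $u=z'-z$. Let $\cG_\sigma$ be the set of pairs for which
\begin{equation}\label{eq:good}
\begin{gathered}
\|u\|\le C_0,\qquad\|\psi(z')-\psi(z)\|\le C_0\sigma,\\
|\ip{\nabla V(\bar z)}{u}|\le C_0,\qquad
\|\psi(z')-\psi(z)-D\psi(\bar z)u\|\le C_0\eps\qquad\text{for }\bar z\in\{z,z'\}.
\end{gathered}
\end{equation}
This set is symmetric. Take $u=\sigma\xi$. Then $E\|u\|^2\le1$ and $E|\ip{\nabla V(z)}{u}|\le K$. Replacing $\nabla V(z)$ by $\nabla V(z')$ changes the inner product by at most $\|u\|^2$. The components of the two Taylor remainders are $\chi(\xi)$ and $\chi(\xi)-\ip{\xi}{v(\xi)}$, which have mean absolute value at most $5\eps$. Finally,
\[
E\|\psi(z')-\psi(z)\|\le E\|D\psi(z)u\|+C\eps\le C\sigma .
\]
By Markov's inequality, \eqref{eq:good} holds with probability at least $7/8$ if $C_0=C_0(k,K)$ is large. On $\cG_\sigma$ we have $|V(z')-V(z)|\le C_0+C_0^2/2$.

For $x$ and $x'$ as in the lemma, \eqref{eq:grad} gives
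\[
\ip{\nabla U(x)}{x'-x}=\ip{\nabla V(z)}{u}+\ip{w}{w'-w}+\eps^{-1}\ip{w}{\psi(z')-\psi(z)-D\psi(z)u}.
\]
This is at most $C$ in absolute value, while $\|\nabla U(x)\|\ge\|w\|/\eps\ge1/\eps$. The bound at $x$ follows, and the bound at $x'$ follows by symmetry. \qed

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

The kernels commute with isometries, so we take $f=f_0$ and work in the coordinates $(z,w)$. Let $\varphi$ be the $\mathrm N_k(0,I_k)$ density and $\varphi_\sigma$ the $\mathrm N_n(0,\sigma^2I_n)$ density. The \emph{flow} of a reversible kernel $P$ is the measure $f(x)\,dx\,P(x,dx')$. For a Metropolis-Hastings kernel, its density off the diagonal is $\min\{f(x)q(x,x'),f(x')q(x',x)\}$. The following lemma gives all our upper bounds.

\begin{lemma}\label{lem:compare}
Let $a,\sigma\in(0,1]$ and $\eps/2\le\lambda\le\eps$. Let $\cG$ be a symmetric set on which $|V(z')-V(z)|\le C$, and such that $\Pr\{(z,z+\sigma\xi)\in\cG\}\ge7/8$ for every $z$. Suppose that $P$ is reversible and that its flow is at least
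\[
a\min\{\nu(z),\nu(z')\}\,\varphi_\sigma(z'-z)\,dz\,dw\,dz'\,dw'
\]
on the set where $(z,z')\in\cG$ and $w,w'\in\cA$. Then $\Gap(\frac12P_{\lambda,\lambda}+\frac12P)\ge ca\sigma^2$.
\end{lemma}

\begin{proof}
\emph{Across the ridge.} We first show that
\begin{equation}\label{eq:vertical}
E\Var(F\mid z)\le C\,\cE_{P_{\lambda,\lambda}}(F).
\end{equation}
The Metropolis chain for $\varphi$ with increments uniform on the unit ball is geometrically ergodic \citep{jh00}. Being reversible, it has a positive spectral gap \citep{rr97}, which depends only on $k$. Hence
\[
E\Var(F\mid z)\le C\int_{\|w-w'\|\le1}\{F(z,w)-F(z,w')\}^2\,\nu(z)\min\{\varphi(w),\varphi(w')\}\,dz\,dw\,dw' .
\]
We route each such move through a third point $(z'',w'')$. Here $(z,z'')\in\cG_\lambda$, and $w''$ lies in the unit ball centered at $(1-1/\|w\|)_+w$. Then $\varphi(w'')\ge e^{-1/2}\varphi(w)$, and $w''$ is within distance $3$ of both $w$ and $w'$. By Lemma~\ref{lem:good}, $\nu(z'')\ge c\nu(z)$, and the coordinate $y$ changes by at most $C\eps$ on each leg. On each leg the flow density of $P_{\lambda,\lambda}$ is therefore at least $c$ times the weight
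\[
\nu(z)\min\{\varphi(w),\varphi(w')\}\,\varphi_\lambda(z''-z).
\]
Multiply the inequality
\[
\{F(z,w)-F(z,w')\}^2\le2\{F(z,w)-F(z'',w'')\}^2+2\{F(z,w')-F(z'',w'')\}^2
\]
by this weight and integrate over all five variables. On the left, the integration over $(z'',w'')$ contributes a factor of at least $c$. In each term on the right, the variable missing from the square ranges over a subset of a unit ball. This proves \eqref{eq:vertical}.

\emph{Along the ridge.} Let $B$ be the $\nu$-reversible kernel on $\R^n$ whose flow density off the diagonal is $\min\{\nu(z),\nu(z')\}\varphi_\sigma(z'-z)1_{\cG}$. We bound its gap by the usual conductance argument \citep{ls93,alpw24}.

Given a Borel set $S$, let $S_1$ consist of the $z\in S$ with
\[
\Pr\{z+\sigma\xi\notin S,\ (z,z+\sigma\xi)\in\cG\}<1/8.
\]
Define $S_2\subset S^c$ in the same way, and let $S_3$ be the remainder. The law $\mathrm N_n(z,\sigma^2I_n)$ gives $S$ mass above $3/4$ if $z\in S_1$, and below $1/4$ if $z\in S_2$. Two such laws with centers at distance at most $\sigma$ differ by less than $1/2$ in total variation. So $\operatorname{dist}(S_1,S_2)\ge\sigma$. It follows that
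\[
\nu(S_3)\ge c\sigma\min\{\nu(S),\nu(S^c)\}.
\]
Indeed, this is immediate if $\nu(S_1)\le\nu(S)/2$ or $\nu(S_2)\le\nu(S^c)/2$, and otherwise it follows from (A1). The flow of $B$ from $S$ to $S^c$ is at least $c\nu(S\setminus S_1)$ and, by symmetry, at least $c\nu(S^c\setminus S_2)$. It is therefore at least $c\nu(S_3)$, so the conductance is at least $c\sigma$. The inequality of \citet{ls88} gives $\Gap(B)\ge c\sigma^2$.

\emph{Conclusion.} Let $\bar F(z)$ be the Lebesgue average of $F(z,\cdot)$ over $\cA$. By Jensen's inequality,
\[
\cE_P(F)\ge ca\,\cE_B(\bar F)\ge ca\sigma^2\Var_\nu\bar F .
\]
Since $\varphi\ge c$ on $\cA$, we also have $E(F-\bar F)^2\le CE\Var(F\mid z)$. Now use \eqref{eq:vertical} and $\Var F\le2\Var\bar F+2E(F-\bar F)^2$.
\end{proof}

To prove the theorem, let $(z,z')\in\cG_\sigma$ and $w,w'\in\cA$, and put $\delta=x'-x$. By Lemma~\ref{lem:good}, $\|\delta\|^2\le\|z'-z\|^2+C\sigma^2$ and $|\ip{g(x)}{\delta}|\le C\lambda$. The proposal density of $P_{\sigma,\lambda}$ therefore satisfies
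\[
q(x,x')\ge\frac{(2\pi)^{-d/2}}{\sigma^{d-1}\lambda}\exp\Big\{-\frac{\|\delta\|^2}{2\sigma^2}-\frac{\ip{g(x)}{\delta}^2}{2\lambda^2}\Big\}\ge\frac{c}{\sigma^{k-1}\eps}\,\varphi_\sigma(z'-z).
\]
The same bound holds for $q(x',x)$. Since $dx'=\eps^k\,dz'\,dw'$, Lemma~\ref{lem:compare} applies with $a=c(\eps/\sigma)^{k-1}$. \qed

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}

\subsection*{Step 1: test functions}

After a translation we may assume that $\nu$ has mean zero. Integration by parts gives $E\partial_iV=0$, $E(\partial_iV)^2=E\partial_i^2V\le1$ and $E(z_i\partial_iV)=1$. Hence $\Var z_i\ge1$. The Poincar\'e inequality implied by (A1) gives $\Var z_i\le4K^2$. Similarly,
\[
1-\Var e^{iz_1}=|Ee^{iz_1}|^2=|E(e^{iz_1}\partial_1V)|^2\le\Var e^{iz_1},
\]
so $\Var e^{iz_1}\ge1/2$. Here $\Var F=E\|F-EF\|^2$ when $F$ is vector valued or complex.

The flow of $P_f$ is symmetric, and off the diagonal it is dominated by the flow of the proposals. So for every such $F$ and every real function $\Phi$,
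\begin{equation}\label{eq:sym}
\Gap(P_f)\Var F\le E\big[\|F(x')-F(x)\|^2\,1_{\cD}\big],\qquad\cD=\{\Phi(x')\le\Phi(x)\},
\end{equation}
where $x\sim f$ and $x'\sim Q_f(x,\cdot)$. We use two choices:
\begin{enumerate}
\item[(a)] $F=z$ and $\Phi=\|z\|^2+\|w\|^2$, for which the integrand is at most $(2\|z\|+\|w\|)^2$;
\item[(b)] $F=e^{iz_1}$ and $\Phi=\|w\|$, for which the integrand is at most $4$.
\end{enumerate}

\subsection*{Step 2: averaging over positions}

This step is the Hunt--Stein argument from decision theory. Let $Tx=Ox+a$, with $O$ uniform on the orthogonal group and $a$ independent and uniform on a centered ball of radius $\Lambda$. Run the proposal on $f_0\circ T^{-1}$ and express its increment in the original coordinates. At $x$ this increment is
\[
\delta=O^T(Y-Tx),\qquad Y\sim Q\big(Tx,\ \log f_0(x),\ O\nabla\log f_0(x);\ \cdot\big).
\]
Replacing $Tx$ by $a$ changes the law of $\delta$ by a total variation distance that tends to $0$ as $\Lambda\to\infty$, for each $x$. By dominated convergence, the effect on the average of the right side of \eqref{eq:sym} also tends to $0$. This remains true when we average over $\psi$ in Step 4.

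After the replacement, the law of $\delta$ depends on $x$ and $\psi$ only through $\log f_0(x)$ and $\nabla\log f_0(x)$. Replacing $O$ by $OO'$ shows that it is invariant under every orthogonal map $O'$ that fixes $g=g(x)$. Thus
\[
\delta=\alpha g+\rho\omega,
\]
where $\alpha\in\R$, $\rho\ge0$, and $\omega$ is uniform on the unit sphere of $g^\perp$ and independent of $(\alpha,\rho)$. To bound $\inf_f\Gap(P_f)$, it suffices to bound the right side of \eqref{eq:sym} uniformly over increments with these properties.

Fix $x$ with $w\ne0$, and fix $\alpha$ and $\rho$. Write $\delta=(\delta_z,\delta_y)$ and $\sigma=\rho/\sqrt d$. Let $\cL_0$ be the span of $(z,0)$, $(e_1,0)$ and $\{0\}\times\R^k$, and let $\cL$ be its projection onto $g^\perp$. Let $\eta$ be the projection of $\sqrt d\,\omega$ onto $\cL$, and put $\zeta=1+\|\eta\|$.

By \eqref{eq:grad}, the unit vector $e_w=(0,w/\|w\|)$ satisfies
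\[
\gamma:=|\ip{g}{e_w}|=\frac{\|w\|}{\eps\|\nabla U(x)\|}.
\]
Taking the inner product of $\delta$ with $e_w$ gives the first of the following bounds, and the second follows from it:
\begin{equation}\label{eq:axial}
|\alpha|\le\frac{\|\delta_y\|+\sigma\zeta}{\gamma},\qquad
|\ip{v}{\delta}|\le\frac{\|\delta_y\|+2\sigma\zeta}{\gamma}\quad\text{for every unit }v\in\cL_0 .
\end{equation}
The subspace $\cH=\{(0,e):e\perp w\}$ has dimension $k-1$ and is orthogonal to $g$. So $\cH\subset\cL$. Write $\eta=\eta_{\cH}+\eta'$ with $\eta_\cH\in\cH$ and $\eta'\perp\cH$. The projection of $\delta$ onto $\cH$ is $\sigma\eta_\cH$.

With $l=\dim\cL\le k+2$, the density of $\eta$ on $\cL$ is
\[
\frac{\Gamma(\frac{d-1}2)}{\Gamma(\frac{d-1-l}2)(\pi d)^{l/2}}\Big(1-\frac{\|\eta\|^2}{d}\Big)_+^{(d-3-l)/2}\le Ce^{-c\|\eta\|^2},
\]
because $d-3-l\ge n-5\ge cd$. Consequently, for every $s>0$ and every measurable function $\mu$ with values in $\cH$,
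\begin{equation}\label{eq:smallball}
E\big[\zeta^2\,1\{\|\eta_\cH-\mu(\eta')\|\le s\zeta\}\big]\le C\min\{1,s\}^{k-1}.
\end{equation}
For $s\ge1$ this says that $E\zeta^2\le C$. For $s<1$, the part of the event with $i\le\zeta<i+1$ has volume at most $Cs^{k-1}i^{k+2}$, and we sum over $i\ge1$.

\subsection*{Step 3: a flat ridge}

Take $\psi=0$ and the choice (a). Put
\[
R=1+\|w\|+\|z\|/\sqrt d,\qquad M^2=R^2+\|\delta_z\|^2+\|w'\|^2 .
\]
On $\cD$,
\begin{equation}\label{eq:M}
M^2\le2R^2+2|\ip{z}{\delta_z}| .
\end{equation}
Also $\|\delta_y\|=\eps\|w'-w\|\le2\eps M$ and $\rho\le\|\delta\|\le3M$. By \eqref{eq:axial} and $\eps\sqrt d\le1$,
\[
M^2\le2R^2+2R\sqrt d\,\frac{2\eps M+2\sigma\zeta}{\gamma}\le\frac{18RM\zeta}{\gamma}.
\]
So $M\le18R\zeta/\gamma$. With $b=\eps\sqrt dR/\gamma$, this gives $\|\delta_y\|\le36b\zeta/\sqrt d$.

We have $\gamma^{-2}\le1+K^2\eps^2d/\|w\|^2$. Suppose first that $\|w\|>\eps$, so that $\gamma^{-1}\le C\sqrt d$. Using \eqref{eq:axial} again, on $\cD$,
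\[
\|\delta_z\|\le\frac{18R\zeta}{\gamma},\qquad
\|\delta_z\|\le\rho+|\alpha|\le C\zeta(\rho+b),\qquad
\rho\|\eta_\cH\|\le36b\zeta .
\]
Raise the first bound to the power $2-j$ and the second to the power $j$, and apply \eqref{eq:smallball} to the third. Since $j\le k-1$,
\[
E_\omega\big[\|\delta_z\|^21_\cD\big]\le C(R/\gamma)^{2-j}(\rho+b)^j\min\{1,b/\rho\}^j\le C(R/\gamma)^2(\eps\sqrt d)^j,
\]
where the minimum is $1$ if $\rho=0$. This bound does not depend on $\alpha$ or $\rho$. Since $E[R^2\|w\|^{-2};\|w\|>\eps]\le C/\eps$, we have
\[
E[R^2\gamma^{-2};\|w\|>\eps]\le C(1+\eps d)\le C .
\]

The points with $\|w\|\le\eps$ contribute at most $E[(2\|z\|+\|w\|)^2;\|w\|\le\eps]\le Cd\eps^k$. Because $\eps d\le1$, we have $d\eps^k\le(\eps\sqrt d)^j$. Finally $\Var z\ge n\ge cd$, so \eqref{eq:sym} yields
\begin{equation}\label{eq:flat}
\sup_{f\in\cF}\cT(P_f)\ge c\,d^{1-j/2}\eps^{-j}.
\end{equation}
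This proves the theorem if $k\ge3$ or $\beta=0$.

\subsection*{Step 4: a ridge with unknown curvature}

Let $k\le2$ and $\beta>0$. Take $\psi(z)=A\cos z_1+B\sin z_1$, with $(A,B)$ uniform on the ball of radius $\beta/8$ in $\R^{2k}$. This map satisfies (A2) and is $\frac18$-Lipschitz. The pair $(z,w)$ is independent of $(A,B)$. Given $(z,w)$, the pair $(p,\kappa)=(\partial_1\psi(z),\partial_1^2\psi(z))$ is an orthogonal image of $(A,B)$, so it is uniform on the same ball. The value and gradient of $\log f_0$ at $x$ depend only on $(z,w,p)$. Hence, given $(z,w,p)$, the increment $\delta$ is independent of $\kappa$.

Use the choice (b), and let $\delta_1$ be the increment of $z_1$. Then $|F(x')-F(x)|^2=2(1-\cos\delta_1)$, and on $\cD$,
\begin{equation}\label{eq:hit}
\|\delta_y-p\sin\delta_1-\kappa(1-\cos\delta_1)\|=\eps\|w'-w\|\le2\eps\|w\| .
\end{equation}
Let $\kappa_w$ be the component of $\kappa$ along $w$, and $\kappa_\perp$ the rest. The law of $(p,\kappa_\perp,\kappa_w)$ is at most $C$ times a product of uniform laws on balls of radius $\beta/8$. Keep only the component of \eqref{eq:hit} along $w$, and average $2(1-\cos\delta_1)$ times its indicator over $\kappa_w\in[-\beta/8,\beta/8]$. The result is at most
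\begin{equation}\label{eq:curv}
\min\{4,\ \delta_1^2,\ C\eps\|w\|/\beta\}.
\end{equation}
For $k=1$, this already gives $\inf_f\Gap(P_f)\le C\eps/\beta$.

Let $k=2$. The event $\|w\|<K\eps\sqrt d$ has probability at most $C\eps^2d\le C\eps$. By \eqref{eq:curv}, it contributes at most $C\eps\sqrt{\eps/\beta}$.

Off this event, \eqref{eq:grad} gives $\gamma\ge\{1+(9/8)^2\}^{-1/2}\ge1/2$. On $\cD$ we have $\|\delta_y\|\le2\eps\|w\|+|\delta_1|/8$, so \eqref{eq:axial} implies $|\delta_1|\le C(\eps\|w\|+\sigma\zeta)$. Under this restriction on $\delta$, the bound \eqref{eq:curv} is at most
\[
C\zeta\,(\eps\|w\|+\sigma)\sqrt{\eps\|w\|/\beta}.
\]
The component of \eqref{eq:hit} orthogonal to $w$ has not been used, and it does not involve $\kappa_w$. It places $\sigma\eta_\cH$ within $2\eps\|w\|$ of a point determined by $p$, $\kappa_\perp$ and $\delta_1$. For fixed $\alpha$ and $\rho$, the increment $\delta_1$ is a function of $\eta'$, because $(e_1,0)\perp\cH$. By \eqref{eq:smallball}, the average over $\omega$ is at most
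\[
C(\eps\|w\|+\sigma)\sqrt{\eps\|w\|/\beta}\;\min\{1,\eps\|w\|/\sigma\}\le C\|w\|^{3/2}\eps\sqrt{\eps/\beta}.
\]
Hence $\inf_f\Gap(P_f)\le C\eps\sqrt{\eps/\beta}$.

In both cases $\sup_f\cT(P_f)\ge c(\beta/\eps)^{1-j/2}\eps^{-j}$. Together with \eqref{eq:flat}, this proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:mala}}
\label{app:mala}

Again we may take $f=f_0$, with $\nu$ of mean zero.

Suppose first that $h>3\eps^2$, so that $\psi$ is $\frac12$-Lipschitz. The drift then overshoots, as in \citet{rt96}. By \eqref{eq:grad}, the $w$-coordinate of the proposal mean $x-h\nabla U(x)$ has norm at least
\[
\Big(\frac h{\eps^2}-1\Big)\|w\|-\frac h{2\eps}\Big(K\sqrt d+\frac{\|w\|}{2\eps}\Big)\ge\frac54\|w\|-\frac{hK\sqrt d}{2\eps}.
\]
The map $x\mapsto w$ is Lipschitz and the proposal variance is fixed. So the probability of proposing a move out of $\{\|w\|>L\}$ tends to $0$ as $L\to\infty$, uniformly over starting points in that set. Using the indicator of the set as a test function gives $\Gap(P)=0$.

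Now let $h\le3\eps^2$ and put $\sigma=\sqrt t$. We use \eqref{eq:sym} with the choice (a), and $R$ and $M$ as in Step 3 above. We have $\delta_z=\sigma\xi+\mu$, where $\xi\sim\mathrm N_n(0,I_n)$ and $\|\mu\|\le C\eps R$. Put
\[
\zeta=1+\frac{\sqrt d\,|\ip{z}{\xi}|}{\|z\|\,\|\xi\|}.
\]
Given $x$, the variable $\zeta$ is independent of $\|\xi\|$, and $E\zeta^2\le C$. Since $\sigma\|\xi\|\le CM$, we have $|\ip{z}{\delta_z}|\le CRM\zeta$. So \eqref{eq:M} gives $M\le CR\zeta$ on $\cD$.

Given $x$ and $\xi$, the vector $w'$ is normal with covariance $(\sigma/\eps)^2I_k$. It therefore satisfies $\|w'\|\le CR\zeta$ with probability at most $C\min\{1,\eps R\zeta/\sigma\}^k$. With $i=\min\{k,2\}$,
\begin{align*}
E\big[\|\delta_z\|^21_\cD\big]
&\le CE\big[(R\zeta)^{2-i}(\sigma\|\xi\|+\eps R)^i\min\{1,\eps R\zeta/\sigma\}^i\big]\\
&\le C\eps^iE\big[R^2\zeta^2(1+\|\xi\|)^i\big]\le C(\eps\sqrt d)^i .
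\end{align*}
Dividing by $\Var z\ge cd$ completes the proof. \qed

\section{Proof of Theorem~\ref{thm:jets}}
\label{app:jets}

In this appendix constants may depend on $d$, $r$ and $K$.

\emph{Lower bound.} Let $T$ be the identity. Draw $\psi$ uniformly from a small $L^2$ ball in the space of trigonometric polynomials in $z_1$ of degree at most $m$ with values in $\R^k$. If the radius is a small enough constant, then $f_0\in\cF_r$.

Condition on $(z,w)$, which is independent of $\psi$. Let $e=1$ if $k=1$, and let $e$ be a unit vector orthogonal to $w$ if $k\ge2$. Consider the real two-dimensional space $\mathcal N$ of perturbations
\[
\psi_\theta(z')=e\operatorname{Re}\big\{\theta\,(e^{i(z_1'-z_1)}-1)^m\big\},\qquad\theta\in\mathbb C .
\]
Adding $\psi_\theta$ to $\psi$ changes neither the point $x=(z,\psi(z)+\eps w)$ nor the normalizing constant. It changes $\eps^2U(x')$ by
\[
-\ip{y'-\psi(z')}{\psi_\theta(z')}+\tfrac12\|\psi_\theta(z')\|^2=O(\|x'-x\|^{r+1}).
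\]
For $k=1$ this order holds because $m=r+1$. For $k\ge2$ it holds because $\ip{y'-\psi(z')}{e}$ vanishes at $x$. Hence the proposal distribution at $x$ does not depend on $\theta$.

The law of $\psi$ is at most $C$ times a product of uniform laws on balls in $\mathcal N^\perp$ and $\mathcal N$. Fix the component in $\mathcal N^\perp$ and a proposed point $x'$, and put $\ell=|e^{iz_1'}-e^{iz_1}|$. The values of $\theta$ for which $\|w'\|\le\|w\|$ lie in a strip of width $2\eps\|w\|/\ell^m$. Since $m\ge2$,
\[
\ell^2\min\{1,C\eps\|w\|/\ell^m\}\le(C\eps\|w\|)^{2/m}.
\]
Averaging \eqref{eq:sym} over $\psi$, with the choice (b), gives $\inf_f\Gap(P_f)\le C\eps^{2/m}$.

\emph{Upper bound.} Put $\sigma=\eps^{1/m}$ and $\cG=\{\|z'-z\|\le3\sqrt n\,\sigma\}$. This set satisfies the conditions of Lemma~\ref{lem:compare}. Call $x$ and $x'$ \emph{neighbors} if $(z,z')\in\cG$ and $w,w'\in\cA$. Neighbors satisfy $\|x'-x\|\le C_1\sigma$.

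From the derivatives of $U$ at $x$ up to order $r$, we will construct a bounded set $S_x$. When $w\in\cA$, it will contain all neighbors of $x$ and have volume at most $C\sigma^n\eps^k$. Let $P$ be the Metropolis-Hastings kernel that proposes uniformly from $S_x$, and that stays at $x$ if $S_x$ is null or undefined. Lemma~\ref{lem:compare} then applies with $a=c$, and gives a sampler of order $r$ with gap at least $c\sigma^2$. Both constructions commute with isometries, so we verify them for $f_0$.

Let $k\ge2$. Let $p_x$ be the Taylor polynomial of degree $r$ of $\eps^2U$ at $x$, and put
\[
S_x=\{x':\|x'-x\|\le C_1\sigma,\ \|\nabla p_x(x')\|\le C_2\eps\}.
\]
Suppose $w\in\cA$. On the ball $\|x'-x\|\le C_1\sigma$, the derivatives of $\eps^2U$ of order $r+1$ are bounded by $C$. So $\|\nabla p_x-\eps^2\nabla U\|\le C\sigma^r=C\eps$ there. At a neighbor, $\eps^2\|\nabla U\|\le C\eps$ by \eqref{eq:grad}. Thus $S_x$ contains all neighbors if $C_2$ is large. Conversely, on $S_x$ we have $\|y'-\psi(z')\|\le\eps^2\|\nabla U(x')\|\le C\eps$, which gives the volume bound.

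Let $k=1$. Where $\nabla U(x)\ne0$, the equation $U(x+v+\chi(v)g(x))=U(x)$ with $\chi(0)=0$ defines a function $\chi$ near $0$ in $g(x)^\perp$. By implicit differentiation, its Taylor polynomial $p_x$ of degree $r$ is determined by the derivatives of $U$ at $x$ up to order $r$. Put
\[
S_x=\{x+v+sg(x):v\perp g(x),\ \|v\|\le C_1\sigma,\ |s-p_x(v)|\le C_2\eps\}.
\]
Its volume is $C\sigma^n\eps$. If $w\in\cA$, the level set of $U$ through $x$ is locally the graph
\[
y'=\psi(z')+\eps\operatorname{sign}(w)\sqrt{w^2+2V(z)-2V(z')},\qquad\|z'-z\|\le c,
\]
whose derivatives of orders $1,\dots,r+1$ are bounded uniformly in $\eps$. Written over its tangent plane, it is the graph of $\chi$ on a ball of radius $c'$, again with bounded derivatives. Hence $|\chi(v)-p_x(v)|\le C\sigma^{r+1}=C\eps$ for $\|v\|\le C_1\sigma$, provided $\eps$ is small. Every neighbor of $x$ is within $C\eps$ of this graph, so it belongs to $S_x$ if $C_2$ is large. \qed

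\section{Proof of Theorem~\ref{thm:multi}}
\label{app:multi}

Take $f=f_0$ and $\sigma=\tau^{-1/2}$. Fix $x$ and $x'$ with $(z,z')\in\cG_\sigma$ and $w,w'\in\cA$, and put $\delta=x'-x$. Let $(z^i,w^i)$ be the coordinates of $x+\eps\xi_i$. We claim that, with probability at least $3/4$,
\[
\|\nabla V(z^i)-\nabla V(z)\|\le C,\qquad\|D\psi(z^i)-D\psi(z)\|\le C\eps,\qquad\|w^i\|\le C
\]
for all $i$, and the matrix $(w^1,\dots,w^k)$ has least singular value at least $c$.

The three displayed bounds hold in expectation. They follow respectively from (A1), from \eqref{eq:v} at scale $\eps$, and from the bound $E\|\psi(z^i)-\psi(z)\|\le C\eps$ in Appendix~\ref{app:good}. So Markov's inequality applies. Given the $z^i$, the matrix has independent normal entries of variance one. The distance of a given column from the span of the others is therefore below $s$ with probability at most $s$. The least singular value is at least $k^{-1/2}$ times the smallest of these distances. This proves the claim.

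Let $v_i=\eps\nabla U(x+\eps\xi_i)$. On the event of the claim, \eqref{eq:grad} and \eqref{eq:good} give
\[
|\ip{v_i}{\delta}|=\big|\eps\ip{\nabla V(z^i)}{\delta_z}+\ip{w^i}{\delta_y-D\psi(z^i)\delta_z}\big|\le C\eps .
\]
The $y$-component of $v_i$ is $w^i$. So the $v_i$ are linearly independent, and every unit vector in their span has coefficients bounded by $C$. Hence $\Pi(x)$ has rank $k$ and $\|\Pi(x)\delta\|\le C\eps$. Since $\|\delta_y\|\le C\sigma$, the proposal density from $x$ to $x'$ is at least $c\eps^{-k}\varphi_\sigma(z'-z)$.

The same argument applies at $x'$. With probability at least $1/2$, the forward and reverse densities both satisfy this bound. Averaging over the $\xi_i$, we see that $P^{(k)}$ satisfies the hypothesis of Lemma~\ref{lem:compare} with $a=c$. The gap of the mixture is therefore at least $c/\tau$. \qed

\end{document}
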